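# The Alternating Iteration Algorithm for Parameter-Dependent Distributionally Robust Optimization with Finite Support: Counterexamples and a Short Proof for a Corrected Version

Claude

*Autonomous unpublished manuscript*

**Abstract:** Lin, Zhang and Shi state that, under a Slater-type condition, every cluster point of their alternating iteration algorithm solves a distributionally robust problem with decision-dependent moment constraints. We show that this statement is false, so it has no proof, simple or otherwise. We then change one rule of the algorithm: a stored distribution outside the ambiguity set is projected onto that set instead of being ignored. For the corrected algorithm we give a short, self-contained proof of the stated conclusion under the original hypotheses: finite support, a compact decision set, continuous data, nonempty ambiguity sets, and the Slater-type condition at the cluster point. Under these hypotheses the conclusion also holds for the original algorithm if the decision set is convex, the loss is strictly convex and the iterates converge.

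**Keywords:** distributionally robust optimization; decision-dependent ambiguity; convergence analysis; counterexample

**MSC:** 90C30; 90C34

## 1. Introduction

Distributionally robust optimization (DRO) guards a decision against the worst member of a family of probability distributions. The approach goes back to Scarf [1]. When the decision influences the uncertainty, the family itself varies with the decision. Zhang, Xu and Zhang [2] studied the stability of such models when the family is given by conic moment constraints.

For finite support, Lin, Zhang and Shi [3] proposed an alternating iteration algorithm, based on the method of Pflug and Wozabal [4] for a fixed family. It stores the worst-case distributions found so far and tests each decision against those stored distributions that are feasible for it. Their main result, Theorem 1 of [3], asserts that a cluster point satisfying a Slater-type condition is optimal. We know of no other proof or correction of this assertion.

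Related methods are known to be delicate in generalized semi-infinite programming. Harwood [5] disproved a convergence claim for one of them by making the stored points infeasible at later iterates. Djelassi, Glass and Mitsos [6] dealt with the convergence problems caused by coupling equality constraints. An established remedy is to let the stored points move with the decision; see [6–8] and, for two-stage robust optimization, [9,10]. Our examples adapt these two failure mechanisms, and our correction is an instance of this remedy.

This paper makes three contributions. First, **Theorem 1 of [3] is false as stated**. In an example with polynomial data on a rectangle, the Slater-type condition holds everywhere, yet every cluster point of every run maximizes the nonconstant function that should be minimized. Second, after one change in the outer problem, the stated conclusion holds with no added hypothesis and has a short proof. This is a theorem about the corrected algorithm, not the published one. Third, we give additional conditions under which the published algorithm does reach an optimal point.

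Section 2 describes the model and both algorithms, and proves convergence of the corrected one. Section 3 treats the original algorithm under additional conditions. Section 4 contains the counterexamples and locates the error in [3]. Section 5 concludes.

Throughout, $\|\cdot\|$ is the Euclidean norm, $\mathbb B$ is the closed unit ball, and $d(P,A)$ is the Euclidean distance from $P$ to a set $A$. The point mass at $\xi$ is $\delta_\xi$.

## 2. The DRO Model and a Corrected Algorithm

Let $X\subset\mathbf R^n$ be nonempty and compact, let $\Xi=\{\xi_1,\dots,\xi_N\}$, and let $\mathcal C\subset\mathbf R^N$ be the simplex of distributions $P=(p_1,\dots,p_N)$ on $\Xi$. Let $\mathcal K$ be a closed convex cone in a finite-dimensional Euclidean space $Y$. Given $f:X\times\Xi\to\mathbf R$ and $\Psi:X\times\Xi\to Y$, put

$$F(x,P)=\sum_{i=1}^N p_if(x,\xi_i),\qquad G(x,P)=\sum_{i=1}^N p_i\Psi(x,\xi_i),\qquad \mathcal P(x)=\{P\in\mathcal C: G(x,P)\in\mathcal K\}.$$

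As in [3], we assume throughout that $F$ and $G$ are continuous on $X\times\mathcal C$ and that each $\mathcal P(x)$ is nonempty (in [3] it contains the true distribution). Continuity in $\xi$, also assumed there, is automatic on a finite set. Each $\mathcal P(x)$ is then compact and convex. The problem is

$$\min_{x\in X}\ v(x),\qquad v(x)=\max_{P\in\mathcal P(x)}F(x,P), \tag{1}$$

and we write $v^*=\inf_Xv$. The Slater-type condition at $\bar x\in X$ is

$$0\in\operatorname{int}D(\bar x),\qquad\text{where } D(x)=\{G(x,P)-w: P\in\mathcal C,\ w\in\mathcal K\}. \tag{S}$$

The algorithm in Table 1 keeps a finite set $\mathcal C_k\subset\mathcal C$ and uses it to build a finite substitute $\mathcal P_k(x)$ for $\mathcal P(x)$. The *original rule* of [3] is

$$\mathcal P_k(x)=\mathcal C_k\cap\mathcal P(x). \tag{2}$$

Let $\Pi_x$ be the Euclidean projection onto $\mathcal P(x)$. Our only change is to replace (2) by the *projection rule*

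$$\mathcal P_k(x)=\{\Pi_xP: P\in\mathcal C_k\}. \tag{3}$$

**Table 1.** The alternating iteration algorithm, with rule (2) or rule (3).

| Step | Operation |
|---|---|
| 1 | Choose $\hat P$ belonging to $\mathcal P(x)$ for some $x\in X$. Put $\mathcal C_0=\{\hat P\}$ and $k=0$. |
| 2 | *Outer problem.* Find $(x_k,t_k)$ minimizing $t$ subject to $x\in X$ and $F(x,P)\le t$ for all $P\in\mathcal P_k(x)$. |
| 3 | *Inner problem.* Find $P_k$ maximizing $F(x_k,\cdot)$ over $\mathcal P(x_k)$. Put $v_k=v(x_k)$. |
| 4 | Put $\mathcal C_{k+1}=\mathcal C_k\cup\{P_k\}$. |
| 5 | Stop if $\mathcal C_{k+1}=\mathcal C_k$ or $v_k\le t_k$. Otherwise increase $k$ by one and return to step 2. |

As in [3], speaking of a sequence generated by the algorithm presupposes that its outer problems have solutions; see Remark 2.

Under either rule $\mathcal P_k(x)\subset\mathcal P(x)$, so $(x,v(x))$ is feasible for the outer problem for every $x\in X$. Hence

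$$t_k\le v^*\le v_k. \tag{4}$$

If $P_k\in\mathcal C_k$, then $P_k\in\mathcal P_k(x_k)$ and so $v_k\le t_k$. Thus, whenever the algorithm stops, $x_k$ is optimal by (4). For infinite runs, the main theorem of [3] makes the following assertion.

**Claim** ([3], Theorem 1)**.** *Under rule (2), every cluster point of $\{x_k\}$ at which (S) holds is an optimal solution of (1).*

Section 4 disproves the Claim. It becomes true when (2) is replaced by (3).

**Theorem 1.** *Under the standing assumptions above, let $\{x_k\}$ be an infinite sequence generated by Table 1 with the projection rule (3). Then $t_k\to v^*$ and $v(x_k)\to v^*$. Every cluster point $\bar x$ at which (S) holds is an optimal solution of (1).*

**Proof.** Choose $M>0$ with $\|(f(x,\xi_1),\dots,f(x,\xi_N))\|\le M$ on $X$. Then each $F(x,\cdot)$ is $M$-Lipschitz.

*Step 1. The gap $v_k-t_k$ tends to zero.* For $j<k$ we have $\Pi_{x_k}P_j\in\mathcal P_k(x_k)$. Since $\Pi_{x_k}$ fixes $P_k$ and is nonexpansive,

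$$v_k-t_k\le F(x_k,\Pi_{x_k}P_k)-F(x_k,\Pi_{x_k}P_j)\le M\|P_k-P_j\|. \tag{5}$$

Given $\varepsilon>0$, the points $P_k$ with $v_k-t_k>\varepsilon$ are therefore more than $\varepsilon/M$ apart from one another. As $\mathcal C$ is compact, there are only finitely many such $k$. By (4), both $t_k$ and $v_k$ tend to $v^*$.

*Step 2. If (S) holds at $\bar x$, then $v$ is lower semicontinuous at $\bar x$.* This step does not involve the algorithm. Choose $r>0$ with $2r\mathbb B\subset D(\bar x)$. Let $0<\varepsilon\le r$, and let $x\in X$ be so close to $\bar x$ that

$$\|G(x,P)-G(\bar x,P)\|\le\varepsilon\quad\text{for all }P\in\mathcal C.$$

The set $D(x)$ is closed and convex, being the sum of a compact convex set and $-\mathcal K$. For every unit vector $u$,

$$\sup_{a\in D(x)}\langle u,a\rangle\ \ge\ \sup_{a\in D(\bar x)}\langle u,a\rangle-\varepsilon\ \ge\ r,$$

so $r\mathbb B\subset D(x)$ by the separation theorem. Given $Q\in\mathcal P(\bar x)$, we can thus find $R\in\mathcal C$ and $w\in\mathcal K$ with

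$$G(x,R)-w=\frac r\varepsilon\,\big(G(\bar x,Q)-G(x,Q)\big).$$

The mixture $Q'=(rQ+\varepsilon R)/(r+\varepsilon)$ satisfies

$$G(x,Q')=\frac{rG(\bar x,Q)+\varepsilon w}{r+\varepsilon}\in\mathcal K,\qquad \|Q'-Q\|\le\frac{2\varepsilon}{r}.$$

Since $\varepsilon$ can be arbitrarily small,

$$d(Q,\mathcal P(x))\to0\quad\text{as }x\to\bar x,\qquad\text{for every }Q\in\mathcal P(\bar x). \tag{6}$$

Taking $Q$ with $F(\bar x,Q)=v(\bar x)$ gives $v(x)\ge F(x,Q)-M\,d(Q,\mathcal P(x))\to v(\bar x)$.

*Step 3. Conclusion.* Along a subsequence converging to $\bar x$, Steps 1 and 2 give $v(\bar x)\le\lim v(x_k)=v^*$. ∎

**Remark 1.** The proof uses no limits of sets, no auxiliary value functions and no stability theorem from [2], all of which enter the argument in [3]. Its ideas are classical. Once (5) is available, Step 1 is the compactness argument for cutting-plane methods [11,12], in the packing form used by Mutapcic and Boyd [13]. Step 2 is an elementary case of Robinson's stability theory for convex systems [14].

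**Remark 2.** If (S) holds throughout $X$, every outer problem under rule (3) has a solution. Indeed, fix $P\in\mathcal C$ and let $x\to\bar x$. By (6),

$$\limsup_{x\to\bar x}\|P-\Pi_xP\|\le\|P-\Pi_{\bar x}P\|.$$

Every cluster point of $\Pi_xP$ lies in $\mathcal P(\bar x)$ because $\mathcal K$ is closed, so it equals $\Pi_{\bar x}P$. Hence $\max_{P\in\mathcal C_k}F(x,\Pi_xP)$ is continuous on $X$ and attains its minimum. This problem contains projections and is generally nonconvex. We make no claim about the cost of solving it.

## 3. Special Cases and the Original Algorithm

If $\mathcal P(x)$ does not depend on $x$, rules (2) and (3) coincide and $v$ is continuous. Step 1 alone then shows that every cluster point is optimal, without (S). This is the setting of [4].

When $\mathcal P(x)$ does depend on $x$, rule (2) still works if stored distributions keep being feasible at later, nearby iterates. For a convergent run, strict convexity forces this to happen.

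**Theorem 2.** *Under the standing assumptions of Section 2, let $\{x_k\}$ be an infinite sequence generated by Table 1 with the original rule (2), and let (S) hold at a cluster point $\bar x$. Then $\bar x$ is an optimal solution of (1) in each of the following cases.*

*(i) There are indices $j_m<k_m$ such that $x_{j_m}\to\bar x$, $x_{k_m}\to\bar x$ and $P_{j_m}\in\mathcal P(x_{k_m})$ for all $m$.*

*(ii) The set $X$ is convex, each $f(\cdot,\xi_i)$ is strictly convex on $X$, and $x_k\to\bar x$.*

**Proof.** (i) By uniform continuity of $F$ and (4),

$$v(x_{j_m})=F(x_{j_m},P_{j_m})=F(x_{k_m},P_{j_m})+o(1)\le t_{k_m}+o(1)\le v^*+o(1).$$

Step 2 above gives $v(\bar x)\le v^*$.

(ii) Put $A_k=\mathcal P_k(x_k)$, which is nonempty because the outer problem has a finite minimum. Define $\varphi_k(x)=\max_{P\in A_k}F(x,P)$. Since $\mathcal C_k$ is finite and $\mathcal K$ is closed, $\mathcal P_k(x)\subset A_k$ for all $x\in X$ near $x_k$. For these $x$, the pair $(x,\varphi_k(x))$ is feasible for the outer problem, so $\varphi_k(x)\ge t_k=\varphi_k(x_k)$. Thus $x_k$ is a local minimizer of the strictly convex function $\varphi_k$, and hence its unique minimizer on $X$. In particular, $A_k$ determines $x_k$.

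The iterates are pairwise distinct: if $x_j=x_k$ with $j<k$, then $P_j\in A_k$, so $t_k\ge F(x_k,P_j)=v_k$ and the algorithm stops. The sets $A_k$ are therefore pairwise distinct, and their union is infinite. Consequently, for infinitely many $j$ there is a $k$ with $P_j\in A_k\subset\mathcal C_k$. Here $k>j$, since $P_j\notin\mathcal C_j$ in an infinite run. As the whole sequence converges to $\bar x$, case (i) applies. ∎

## 4. Two Counterexamples

Both examples have polynomial data and satisfy every hypothesis of Theorem 1 of [3], with (S) holding at every point of $X$. In the runs below $\mathcal P_k(x)$ is never empty, so no convention about empty maxima is involved.

**Example 1 (every run fails).** Write $x=(y,z)$ and take

$$X=[0,1]\times[-\tfrac12,\tfrac12],\quad \Xi=\{-1,0,1\},\quad f(x,\xi)=y(2\xi^2-1),\quad \Psi(x,\xi)=\xi-z\xi^2,\quad\mathcal K=\{0\}.$$

Then $D(x)=[-1-z,\,1-z]$, so (S) holds everywhere. The distribution

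$$Q_z=\tfrac{1-z}2\,\delta_{-1}+\tfrac{1+z}2\,\delta_1$$

lies in $\mathcal P(x)$ and has $F(x,Q_z)=y$. Since $f(x,\xi)\le y$, we get $v(x)=y$. The optimal solutions are exactly the points with $y=0$.

The distribution $\delta_0$ lies in every $\mathcal P(x)$, and $F(x,\delta_0)=-y$. Any other $P$ lies in $\mathcal P(x)$ only if $z=\mathbb E_P[\xi]/\mathbb E_P[\xi^2]$.

Use rule (2) and start from $\hat P=\delta_0$. (Any other start makes the first outer problem unbounded, so it generates no sequence.) Every feasible pair of an outer problem has $t\ge-y\ge-1$. Since $\mathcal C_k$ is finite, $\mathcal P_k(x)=\{\delta_0\}$ for all but finitely many $z$. The value $-1$ is therefore attained, and only at points with $y=1$. However ties are broken,

$$y_k=1,\qquad t_k=-1,\qquad v_k=1\qquad\text{for all }k.$$

Either stopping test would imply $v_k\le t_k$, so the algorithm never stops. Cluster points exist by compactness, and each has $v=1$, whereas $v^*=0$. **The Claim is false.**

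**Remark 3.** The identity $y_k=1$ used only that $\mathcal C_k$ is finite and contains $\delta_0$. Storing other distributions, or finitely many more per iteration, cannot repair the algorithm. This is why we changed the outer problem.

The next example shows that the failure does not depend on equality constraints or on ties. Its mechanism is that of Harwood's first counterexample [5].

**Example 2 (strict feasibility and unique iterates).** Put $a_k=\frac12+2^{-k-1}$ for $k\ge0$, and take

$$X=\{\tfrac14,\tfrac12\}\cup\{a_k:k\ge0\},\quad\Xi=\{0,1\},\quad f(x,\xi)=2\xi-x,\quad\Psi(x,\xi)=\xi-x,\quad\mathcal K=(-\infty,0].$$

The set $X$ is compact. Identify a distribution with its mass $p$ at $\xi=1$. Then

$$F(x,p)=2p-x,\qquad\mathcal P(x)=[0,x],\qquad v(x)=x,\qquad D(x)=[-x,\infty).$$

So (S) holds everywhere, and $p=0$ is strictly feasible for every $x$.

Use rule (2) and start from $\mathcal C_0=\{0\}$. Suppose $\mathcal C_k=\{0,a_0,\dots,a_{k-1}\}$. The outer objective $\max_{p\in\mathcal P_k(x)}F(x,p)$ equals $x$ at $a_0,\dots,a_{k-1}$, and equals $-x$ at all other points of $X$. Its unique minimizer is $x_k=a_k$. The unique inner solution is $P_k=a_k$, and $t_k=-a_k<a_k=v_k$. By induction the run is infinite and $x_k\to\frac12$. The only optimal solution is $\frac14$.

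**Remark 4.** The proof in [3] breaks at its inequality (12), which asserts for the total variation distance that

$$d_{TV}(P^*,\mathcal P(x_k)\cap\mathcal C_k)\le d_{TV}(P^*,\mathcal P(x_k))+d_{TV}(P^*,\mathcal C_k).$$

A point can be close to two sets and far from their intersection. In Example 2, the distribution $P^*$ of that proof is $p=\frac12$, and $d_{TV}(p,q)=2|p-q|$. For $k\ge1$ the left side is $1$ and the right side is $2^{1-k}$.

For comparison, rule (3) solves both examples at $k=1$ from the same starts.

In Example 1, $P_0=Q_{z_0}$ and $\mathcal P(x)$ is the segment from $\delta_0$ to $Q_z$. Thus $\Pi_xP_0=(1-s)\delta_0+sQ_z$, where

$$s=\min\Big\{1,\frac{3+zz_0}{3+z^2}\Big\}>\frac12.$$

The outer objective at $k=1$ is $(2s-1)y$, so $y_1=0$ and $t_1=v_1=0$.

In Example 2, $P_0=1$ and $\Pi_xP_0=x$. The outer objective at $k=1$ is $v$ itself, so $x_1=\frac14$.

## 5. Conclusions

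The main theorem of [3] cannot be proved as stated, because the outer problem can evade each newly stored distribution by moving to a decision for which it is infeasible. Projecting the stored distributions removes this possibility. For the corrected algorithm, the stated conclusion follows under the original hypotheses from inequality (5), compactness of the simplex and one mixing argument. For the original algorithm we have proved it only under the additional conditions of Section 3. Solving the projected outer problem efficiently is left for future work.
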